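# Order-Optimal Degree-Weighted Social Learning in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study DeGroot learning by agents who know only their neighbors' degrees, on arbitrary connected undirected networks. We give a rule with no parameters, consisting of one round of inverse-degree weighting followed by fixed weights. Under it, beliefs converge to the exact average of the $n$ initial signals. With independent unit-variance signals, every agent's mean squared error at date $t$ is at most $1/n+21/\sqrt t$, the best worst-case order for a degree-weighted rule. The rule is also order-optimal network by network. Take any degree-weighted rule whose weights are eventually constant and whose long-run error is at most $\Lambda/n$ on all networks. If its consensus time (inverse spectral gap) on a given network is $\tau$, then ours is $O(\Lambda\tau+\Lambda^2)$, and the factor $\Lambda$ on $\tau$ is sharp. (JEL D83, D85)

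## 1. Introduction

In the model of DeGroot (1974), agents learn by repeatedly averaging their neighbors' beliefs. Two questions about this process stand out: whether the consensus is close to the truth, and how long it takes to emerge. Both are usually answered by conditions on the network (Golub and Jackson 2010, 2012). Cheng, Han, Tong, Wu, and Xing (2025) showed that the answers also depend on how agents treat popularity. They let a neighbor of degree $d$ receive weight proportional to $d^\alpha$ in dense stochastic block models. They found a potential trade-off between wisdom and speed, and left open which degree dependence is best.

A star shows the difficulty. If the leaves listen to the center, its signal spreads to everyone and society is unwise. If they discount the center enough to give all signals equal influence, they need about $n$ periods to learn anything.

This paper considers all connected undirected networks and general ways of using neighbors' degrees. One rule, which we call the *balanced rule*, stands out. In the first round, agent $i$ gives relative weight $2$ to herself and $1/d_j$ to each neighbor $j$. In every later round she gives relative weight $1$ to herself and $1/d_i+1/d_j$ to neighbor $j$. The first round lets popular agents dilute their own signals before others rely on them.

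**Wisdom.** Under the balanced rule, the consensus is the exact average of the signals. With independent unit-variance signals, every agent has mean squared error at most $1/n+21/\sqrt t$ at every date $t$ (Theorem 1). For any $N\le n$, each agent therefore has error $O(1/N)$ after $N^2$ periods, whatever the size and shape of the network. No degree-weighted rule achieves a better order on a circle.

**Convergence Speed.** A worst-case guarantee leaves room for another rule to be much faster on particular networks. Theorem 2 excludes this for every degree-weighted rule whose weights are eventually constant and whose long-run error is $O(1/n)$ on all networks. On *each* network, the balanced rule has a spectral gap at least as large as that rule's, up to a factor independent of the network.

**Trade-off Between Wisdom and Convergence Speed.** Theorem 2 also gives the terms of the trade-off among these rules. Accepting $\Lambda$ times the efficient error shortens the consensus time by a factor of at most $O(\Lambda)$, apart from an additive term that depends only on $\Lambda$. On some networks this factor is attained. If weights must be fixed from the first round, a second trade-off appears, between early learning and long-run accuracy, and we determine its order as well.

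**Table 1.** Error of the worst agent on the worst connected network with $n$ agents.

| Rule | Long-run error | Error at date $t$, for large $n$ |
|---|---|---|
| Weights proportional to $d_j^\alpha$, no self-weight | $1$ | $1$ |
| Metropolis weights | $1/n$ | tends to $1$ as $n\to\infty$ |
| Any fixed weights with error $\le 1/4$ at date $t_0$ | $\ge 1/(9t_0^2)$ | |
| Equal weights on neighbors, any self-weights | | $\ge 1/(19\,t^{1/3})$ |
| Any degree-weighted rule | $\ge 1/n$ | $\ge 1/(9\sqrt t)$ |
| **Balanced rule** | $1/n$ | $\le 1/n+21/\sqrt t$ |
| Balanced rule with one period of memory | $1/n$ | $\le 1/n+43/t$ |

*Notes:* The first two rows are read off the star. The others are Theorem 1 and Propositions 2–4. Constants are not optimized.

### Literature Review

DeMarzo, Vayanos, and Zwiebel (2003) and Golub and Jackson (2010) relate influence and wisdom to network position. Bullo, Fagnani, and Franci (2020) study the accuracy of the population's average belief at finite dates. These papers take the weights as given. We look for weights that work on all networks, and we bound each agent's error.

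Exact averaging is well studied in control theory. Metropolis weights achieve it from degrees alone, and a planner who knows the network can optimize the rate (Xiao and Boyd 2004). Olshevsky and Tsitsiklis (2009) correct unequal influence by rescaling the initial values, or by running equal weighting twice. Our first round has the same purpose, but it is itself an average. It is one step of the push-sum method of Kempe, Dobra, and Gehrke (2003). Olshevsky (2017) obtains convergence in time linear in $n$ when agents have memory and know $n$ approximately. The time bounds in these papers depend on the size or mixing properties of the network.

Our link weights $1/d_i+1/d_j$ are within a factor of two of the minimum-degree weights of Abdullah, Cooper, and Draief (2015), who build on Ikeda, Kubo, and Yamashita (2009). David and Feige (2018) prove that the associated walk has cover time $O(n^2)$. They also show that it is essentially the only walk with degree-based conductances whose worst-case cyclic cover time is $O(n^2)$. That is the closest precedent for Theorem 2. Our comparison holds on each network separately, and we derive the conductance form from wisdom instead of assuming it.

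The closest precedents for Theorem 1 require either comparable degrees or unbounded activity. Lyons and Oveis Gharan (2018) bound return probabilities of the lazy simple random walk at rate $t^{-1/2}$ on regular graphs. On general graphs they obtain the sharp rate $t^{-1/3}$ for the average over vertices. We use their spectral method. Elboim, Peres, and Peretz (2025) show that pairwise averaging of independent opinions reaches approximate consensus in polylogarithmic time on every graph. In their model an agent of degree $d$ updates about $d$ times per period. Hubs can likewise update arbitrarily often in the randomized gossip of Boyd, Ghosh, Prabhakar, and Shah (2006), where uniform calls activate links at rates $1/d_i+1/d_j$. Our agents update once per period.

## 2. Model: Networks and Degree-Weighted Rules

A *network* $G$ is a connected, simple, undirected graph on a set $V$ of $n\ge2$ agents. We write $i\sim j$ for a link and $d_i$ for the degree of $i$. A *leaf* is an agent of degree one.

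**DeGroot Learning.** Agents receive independent signals $x_i$ with mean $\theta$ and variance $1$. Beliefs follow
$$b(0)=x,\qquad b(t)=T_t\,b(t-1),$$
where $T_t$ is row-stochastic and $(T_t)_{ij}=0$ unless $j=i$ or $j\sim i$. With $W(t)=T_t\cdots T_1$, agent $i$'s *error* is
$$e_i(t)=\mathbb E\,(b_i(t)-\theta)^2=\sum_j W_{ij}(t)^2\ \ge\ \frac1n .$$
The *long-run error* is $e_\infty(G)=\limsup_t\max_i e_i(t)$.

**Degree-Weighted Rules.** The *type* $\omega_i$ of agent $i$ is the multiset of her neighbors' degrees. Its size is her own degree.

**Definition 1.** A *degree-weighted rule* is a sequence of functions $w_t$ such that, on every network, $(T_t)_{ij}=w_t(d_j\mid\omega_i)$ for $j\sim i$. The agent puts the remaining weight on herself. The rule is *settled* if there is a date $k$ such that $w_t$ equals one function $w$ for all $t>k$. We then write $T$ for the matrix given by $w$.

Weights may thus depend on the date and on the entire list of neighbors' degrees, but not on $n$ or on other features of the network. Equal weighting, Metropolis weights, and the degree-dependent weights of Cheng et al. (2025) are settled rules with $k=0$.

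**Definition 2.** A rule is *wise* if the largest value of $e_\infty(G)$ over networks with $n$ agents tends to zero as $n\to\infty$. It has *loss at most $\Lambda$* if $e_\infty(G)\le\Lambda/n$ on every network.

Necessarily $\Lambda\ge1$, and a rule with finite loss is wise.

**Definition 3.** The *consensus time* of a settled rule on $G$ is $\tau(G)=1/(1-|\lambda_2(T)|)$, where $\lambda_2(T)$ is the second-largest eigenvalue in modulus.

As in Cheng et al. (2025), speed is thus measured by $|\lambda_2|$. It governs the decay of disagreement once the weights have settled.

**The Balanced Rule.** Let $c_{ij}=1/d_i+1/d_j$ and $m_i=2+\sum_{j\sim i}1/d_j$. The balanced rule is
$$b_i(1)=\frac{2x_i+\sum_{j\sim i}x_j/d_j}{m_i},\qquad b_i(t+1)=\frac{b_i(t)+\sum_{j\sim i}c_{ij}\,b_j(t)}{m_i}\quad(t\ge1).\tag{1}$$
It is settled with $k=1$. We write $B$ for its settled matrix and $\tau_B$ for its consensus time. In the terms of Cheng et al., the first round weights neighbors with $\alpha=-1$, and later rounds mix $\alpha=-1$ with $\alpha=0$.

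## 3. General Results

Our first result holds for all agents, dates, and networks.

**Theorem 1.** *Under the balanced rule, on every network:*

1. *All beliefs converge to $\bar x=\frac1n\sum_j x_j$, and $\tau_B(G)\le225\,n^2$.*
2. *For every agent $i$ and date $t\ge1$,*
$$e_i(t)\le\frac1n+\frac{21}{\sqrt t}.$$

**Sketch of Proof.** The matrix $B$ gives agent $i$ influence proportional to $m_i$, which is large for a hub with many unpopular neighbors. The first round fills this influence with exactly those neighbors' signals, so that $\sum_i m_ib_i(1)=3\sum_jx_j$.

For the rate, we measure disagreement by
$$Q(f)=\sum_{\text{links }ij}c_{ij}(f_i-f_j)^2=\sum_i\frac1{d_i}\sum_{j\sim i}(f_i-f_j)^2 .$$
We show that $\max_if_i^2\le5\|f\|\sqrt{Q(f)}$ whenever $f$ changes sign, where $\|\cdot\|$ is the Euclidean norm. An inequality of this form is familiar on a line. It holds on every network because a link can have small weight only when its endpoints have many neighbors. It limits the exposure of any one agent to slowly decaying eigenvectors.

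To compare the balanced rule with its rivals, we first show that wisdom forces a particular structure on a settled rule.

**Proposition 1 (Structure of Wise Rules).** *Suppose a settled degree-weighted rule is wise. Then there is a positive symmetric function $F(a,b)$, defined for $a,b\ge2$, with the following property. On every network that is not a star, there are masses $g_i\ge0$ such that*
$$g_iT_{ij}=g_jT_{ji}\ \text{ on every link},\qquad g_iT_{ij}=F(d_i,d_j)\ \text{ on links with }d_i,d_j\ge2 .$$
*The mass of a non-leaf depends only on her type, and the mass of a leaf only on her neighbor's type.*

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every $\Lambda\ge1$.*

1. *Let a settled degree-weighted rule have loss at most $\Lambda$, and let $\tau$ be its consensus time. Then on every network,*
$$\tau_B(G)\le C\Lambda\,\bigl(\tau(G)+\Lambda\bigr).$$
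2. *Some settled degree-weighted rule with loss at most $\Lambda$ satisfies $\tau_B(G)\ge\Lambda\,\tau(G)/8$ along a sequence of networks on which $\tau_B(G)\to\infty$.*

Since $\tau\ge1$, Part 1 gives $\tau_B\le2C\Lambda^2\tau$. Thus no settled rule with finite loss outperforms the balanced rule by an unbounded factor along any sequence of networks.

**Sketch of Proof.** A degree-weighted rule cannot tell a piece of one network from a copy of that piece inside another. Its accuracy on other networks therefore restricts its weights on $G$. We use three families of test networks.

Long trees show that any drift in the weights concentrates influence, which proves Proposition 1. Rings made from copies of two networks show that mass per agent varies by a factor of at most $4\Lambda$ across networks with a cycle. Finally, we cut a group out of $G$ and close its loose links with small standard pieces. This shows that $F(d_i,d_j)=O(\Lambda c_{ij})$, and that a group can have little mass only if it is well connected to the rest. The two facts yield the comparison of eigenvalues.

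**Remark.** The proof of Part 1 uses only that the rival's first $k$ matrices are stochastic and respect the network. A planner who knows the network may choose them, provided $k$ is the same for all networks.

## 4. Applications

### 4.1 Wisdom of the Whole Crowd

Theorem 1 implies that all agents become accurate at once, after a time that barely depends on $n$.

**Corollary 1.** *Let the signals be independent, lie in $[0,1]$, and have a common mean, with no normalization of their variances. Under the balanced rule, on every network and for all $\varepsilon>0$ and $t\ge1$,*
$$\mathbb P\Bigl(\sup_{t'\ge t}\max_i|b_i(t')-\bar x|>\varepsilon\Bigr)\le2n\exp\bigl(-2\varepsilon^2\sqrt t/21\bigr).$$

After $O(\varepsilon^{-4}\log^2n)$ periods, with probability at least $1-1/n$, everyone is within $\varepsilon$ of the full-sample average and stays there. This holds even under strong homophily. Large groups that hardly communicate still agree approximately, because each learns the state separately.

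### 4.2 Speed of Learning

The rate in Theorem 1 is the best possible order, and it cannot be reached by treating all neighbors alike.

**Proposition 2.**

1. *On a circle, every degree-weighted rule, settled or not, has $e_i(t)\ge1/(9\sqrt t)$ for all $i$ and $t\ge1$.*
2. *For every $t\ge1$ and all sufficiently large $n$, there is a network with $n$ agents and the following property. If at each date each agent gives equal weights to her neighbors, then $\max_ie_i(t)\ge1/(19\,t^{1/3})$, however the self-weights are chosen.*

Agents who remember one earlier belief can do better by extrapolating. Keep the first round of (1), set $\hat b(0)=\hat b(1)=b(1)$, and for $t\ge1$ let
$$\hat b(t+1)=B\hat b(t)+\frac{2t-3}{2t+1}\bigl(B\hat b(t)-\hat b(t-1)\bigr).\tag{2}$$
This is a polynomial iteration of the kind that Berthier, Bach, and Gaillard (2020) design for networks of a given spectral dimension. Our spectral bound makes one such iteration work on all networks.

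**Proposition 3.** *Under (2), on every network, every agent has error at most $1/n+43/t$ at date $t\ge1$.*

On a circle, at most $2t+1$ signals can reach an agent by date $t$. With normal signals, any unbiased estimate based on them has error at least $1/\min\{n,2t+1\}$. So rule (2) attains the worst-case order available to fully rational agents who forward everything they know.

The balanced rule also loses little speed in the setting of Cheng et al. (2025). Suppose the ratio of largest to smallest degree is bounded, as it is with high probability under their assumptions. After a common rescaling, their link weights $(d_id_j)^\alpha$ and the corresponding masses are then within constant factors of $c_{ij}$ and $m_i$. Comparing Rayleigh quotients shows that $\tau_B$ is at most a constant times their consensus time. The constant depends only on $\alpha$ and the degree ratio.

### 4.3 Trade-off Between Wisdom and Speed with Fixed Weights

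The balanced rule changes its weights once. Some change is necessary. For $\eta\in(0,1]$, let $B_\eta$ be the matrix in which agent $i$ gives relative weight $1$ to herself and $\eta c_{ij}$ to each neighbor $j$. Thus $B_1=B$.

**Proposition 4.**

1. *Suppose that one matrix, possibly chosen by a planner, is used at every date on a star. If all agents have error at most $1/4$ at date $t_0\ge1$, then the long-run error is at least $1/(9t_0^2)$.*
2. *If $B_\eta$ is used at every date, then on every network, for all $i$ and $t\ge1$,*
$$e_i(t+1)\le2\eta^2+\frac4n+\frac{28}{\sqrt{\eta t}}.$$

Take $\eta$ to be a large constant divided by $t_0$. For $t_0$ and $n$ above absolute constants, the two parts then match. With fixed weights, the least worst-case long-run error compatible with error $1/4$ at date $t_0$ is of order $t_0^{-2}+n^{-1}$. The first round of (1) removes the term $t_0^{-2}$.

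## 5. Discussion on the Symmetry Assumption

**Why Symmetry Is Needed.** In the first round, a popular agent collects the signals of the people who will later listen to her. This requires that she observe them.

**What Happens in Directed Networks.** Extend Definition 1 to directed networks by replacing each degree with the pair of in-degree and out-degree. An agent's type lists these pairs for the agents she observes and for those who observe her. She may put weight only on herself and on agents she observes.

**Proposition 5.** *No settled rule of this kind is wise on the class of strongly connected directed networks, even when all in-degrees and out-degrees are at most four.*

## 6. Concluding Remarks

On connected undirected networks, agents who know their neighbors' degrees can aggregate information exactly, and can learn at a rate that does not depend on the network. Among settled degree-weighted rules, faster consensus is available only at a proportional cost in worst-case accuracy, in the sense of Theorem 2.

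Two questions remain open. Theorem 2 does not cover weights that keep changing, or agents who see further into the network, and we do not know whether a single best rule exists in those classes. We have also assumed that degrees are known exactly. Proposition 1 suggests that inconsistent errors in perceived degrees can be costly, since they can break the symmetry that wisdom requires.

## Appendix A. Spectral Estimates

Fix a network and $\eta\in(0,1]$. In this appendix $m_i=1+\eta\sum_{j\sim i}c_{ij}$, which agrees with Section 2 when $\eta=1$. Let $\langle f,h\rangle_m=\sum_im_if_ih_i$. The matrix $B_\eta$ is irreducible and self-adjoint for this inner product, and
$$\langle f,(I-B_\eta)f\rangle_m=\eta\,Q(f).$$
Let $\phi_1,\dots,\phi_n$ be an orthonormal eigenbasis with eigenvalues $\lambda_\ell$, where $\phi_1$ is constant and $\lambda_1=1$.

**Lemma A.1.** *For every $f$, we have $\|f\|^2\le\|f\|_m^2\le4\|f\|^2+2\eta Q(f)$. All eigenvalues of $B_\eta$ are at least $-1/2$.*

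**Proof.** We have
$$\|f\|_m^2=\|f\|^2+\eta\sum_i\frac1{d_i}\sum_{j\sim i}(f_i^2+f_j^2).$$
Since $f_j^2\le2f_i^2+2(f_i\pm f_j)^2$ for either sign,
$$\|f\|_m^2\le4\|f\|^2+2\eta\sum_{\text{links }ij}c_{ij}(f_i\pm f_j)^2 .$$
The minus sign gives the first claim. With the plus sign, the right side equals $2\langle f,(I+B_\eta)f\rangle_m$, which gives the second. ∎

**Lemma A.2.** *If $\min f\le0\le\max f$, then $\max_if_i^2\le5\|f\|\sqrt{Q(f)}$.*

**Proof.** We may assume $f\ne0$ and, after a change of sign, that $f_{v_0}=\max_i|f_i|$. Let $u=\max\{f,0\}$. Then $\|u\|\le\|f\|$ and $Q(u)\le Q(f)$, and $u$ vanishes somewhere. For each agent $v$ put
$$q_v=\Bigl(\frac1{d_v}\sum_{j\sim v}(u_v-u_j)^2\Bigr)^{1/2},\qquad a_v=\Bigl(\sum_{j\sim v}u_j^2\Bigr)^{1/2}.$$
We claim that for every neighbor $v'$ of $v$,
$$u_v^2-u_{v'}^2\le2q_v(a_v+u_v).\tag{A.1}$$
This is clear if $\delta=u_v-u_{v'}$ is negative. Otherwise $\delta\le\sqrt{d_v}\,q_v$ and $\delta\le u_v$. The triangle inequality in $\mathbb R^{d_v}$ gives $u_v\le a_v/\sqrt{d_v}+q_v$. Hence
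$$u_v^2-u_{v'}^2\le2u_v\delta\le2\Bigl(\frac{a_v\delta}{\sqrt{d_v}}+q_v\delta\Bigr)\le2q_v(a_v+u_v).$$

Now take a shortest path from $v_0$ to a zero of $u$. Any agent is equal or adjacent to at most three agents on this path, since otherwise the path could be shortened. Summing over the path therefore gives
$$\sum_v(a_v+u_v)^2\le2\sum_v(a_v^2+u_v^2)\le6\|u\|^2,\qquad\sum_vq_v^2\le Q(u).$$
Add (A.1) along the path and apply Cauchy–Schwarz. This yields $u_{v_0}^2\le2\sqrt6\,\|u\|\sqrt{Q(u)}$, and $2\sqrt6<5$. ∎

**Lemma A.3.** *Let $\nu_i(\delta)=\sum_{\ell:\,0<1-\lambda_\ell\le\delta}\phi_\ell(i)^2$. For all $i$, $\delta>0$ and $t\ge1$,*
$$\nu_i(\delta)\le5\sqrt{\delta/\eta},\qquad\sum_{\ell\ge2}|\lambda_\ell|^t\phi_\ell(i)^2\le\frac7{\sqrt{\eta t}}.$$

**Proof.** Following Lyons and Oveis Gharan (2018), let $f=\sum\phi_\ell(i)\phi_\ell$, summed over the indices in $\nu=\nu_i(\delta)$. Then $f_i=\|f\|_m^2=\nu$ and $\eta Q(f)\le\delta\nu$. As $f$ is orthogonal to constants, Lemma A.2 applies and gives $\nu^2\le5\sqrt\nu\sqrt{\delta\nu/\eta}$. This is the first bound.

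For $\lambda\in[-\frac12,1]$ we have $|\lambda|\le e^{-4(1-\lambda)/9}$, because $\lambda\le e^{-(1-\lambda)}$ and $\frac12\le e^{-2/3}$. With $z=4t/9$, the second sum is therefore at most
$$\int_0^\infty ze^{-z\delta}\nu_i(\delta)\,d\delta\le\frac{5\sqrt\pi}{2\sqrt{\eta z}}\le\frac7{\sqrt{\eta t}}.\qquad∎$$

**Lemma A.4.** *Let $\eta=1$, let $b(1)$ be given by (1), and let $q$ be a polynomial with $q(1)=1$. Write $q(B)\,b(1)=Wx$. Then the rows of $W$ sum to one, and*
$$\sum_jW_{ij}^2-\frac1n=\sum_j\Bigl(W_{ij}-\frac1n\Bigr)^2\le3\sum_{\ell\ge2}q(\lambda_\ell)^2\phi_\ell(i)^2 .$$

**Proof.** The first round and $q(B)$ both preserve constant vectors. This gives the row sums and the equality.

Let $K_{jj}=2$, let $K_{jv}=1/d_j$ for $v\sim j$, and let the other entries be zero. The rows of $K$ sum to $3$, and column $v$ sums to $m_v$. In particular $\sum_vm_v=3n$. With $M=\operatorname{diag}(m)$, we have $W=q(B)M^{-1}K^\top$ and
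$$(q(B)M^{-1})_{iv}=\frac1{3n}+h_v,\qquad h=\sum_{\ell\ge2}q(\lambda_\ell)\phi_\ell(i)\phi_\ell .$$
Thus $W_{ij}-1/n=(Kh)_j$. By Cauchy–Schwarz,
$$\sum_j(Kh)_j^2\le3\sum_{j,v}K_{jv}h_v^2=3\|h\|_m^2 .\qquad∎$$

## Appendix B. Proofs of Results in Section 3

### B.1 Proof of Theorem 1

Apply Lemma A.4 with $q(\lambda)=\lambda^{t-1}$. Since $|\lambda_\ell|<1$ for $\ell\ge2$, we get $W_{ij}(t)\to1/n$. For $t\ge2$, Lemma A.3 gives
$$e_i(t)-\frac1n\le\frac{21}{\sqrt{2t-2}}\le\frac{21}{\sqrt t}.$$
For $t=1$ the bound holds because $e_i(1)\le1$.

For each $\ell\ge2$, some agent has $\phi_\ell(i)^2\ge1/(3n)$. Lemma A.3 then gives $1/(3n)\le5\sqrt{1-\lambda_\ell}$. Together with $\lambda_\ell\ge-1/2$, this shows that $\tau_B\le225n^2$. ∎

### B.2 Proof of Proposition 1

Fix a wise rule that settles after date $k$.

**Step 1: if a type $\omega$ contains $b\ge2$, then $w(b\mid\omega)>0$.** Build a tree around an agent $i$ of type $\omega$, attaching leaves to her neighbors to give them the required degrees. Choose a neighbor $j$ of degree $b$, and extend one of the leaves attached to $j$ into an arbitrarily long path.

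Suppose $w(b\mid\omega)=0$. After date $k$, the agents on $i$'s side of the link $ij$ listen only to one another. Agent $i$'s belief then depends only on signals within distance $k$ of that side. Their number is bounded as the path grows, so her error is bounded away from zero. This contradicts wisdom.

In a network that is not a star, the non-leaves form a connected subgraph with at least two agents. By Step 1 they communicate under $T$, and each leaf puts positive weight on one of them. So $T$ has a unique stationary distribution $\pi$, and the time average of each row of $W(t)$ converges to
$$s^\top=\pi^\top T_k\cdots T_1 .$$
By convexity,
$$\|s\|^2\le e_\infty(G).\tag{B.1}$$
Moreover, $s$ gives total weight at least $\pi_i$ to the agents within distance $k$ of $i$. Hence wisdom requires
$$\max_i\pi_i\to0\quad\text{along every sequence of networks with bounded degrees and }n\to\infty.\tag{B.2}$$

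**Step 2: the weights have no drift.** Form a directed multigraph on the ordered pairs of integers at least $2$. For each type $\omega$ of size $d$ that contains $\{a,b\}$ as a sub-multiset, with $a,b\ge2$, draw an arc
$$(a,d)\to(d,b)\quad\text{with label}\quad w(b\mid\omega)/w(a\mid\omega).$$
Any pair can be reached from any other in two steps. We claim that the product of the labels around every closed walk is $1$.

Suppose a closed walk of length $p$ has product $z\ne1$. Traverse it $N$ times. Build a path $v_0,\dots,v_{Np+1}$ in which $v_r$ has the type of the $r$th arc, for $1\le r\le Np$. Add the missing neighbors as new agents, and attach leaves to give all agents the required degrees. The result is a tree with degrees bounded independently of $N$, in which every agent is within distance two of the path.

On a tree, stationarity implies $\pi_iT_{ij}=\pi_jT_{ji}$ on each link. Let $J_r$ be this flow on the link $v_rv_{r+1}$. Then $J_r/J_{r-1}$ is the label of the $r$th arc, so $J_{r+p}=zJ_r$.

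Only finitely many types occur. By Step 1, all weights on non-leaf neighbors are therefore at least some $\epsilon>0$ independent of $N$. It follows that each $\pi_i$ is at most $\epsilon^{-3}$ times the flow on a path link at the nearest path agent. With constants independent of $N$,
$$1\le C_1\sum_rJ_r\le C_2\max_rJ_r\le C_2\max_i\pi_i ,$$
where the middle inequality uses $z\ne1$. This contradicts (B.2) and proves the claim.

**Step 3: construction of $F$ and $g$.** By Step 2, there is a positive function $F$ on pairs such that each arc $(a,d)\to(d,b)$ has label $F(d,b)/F(a,d)$. The type consisting of $d$ copies of $a$ gives an arc $(a,d)\to(d,a)$ with label $1$, so $F$ is symmetric.

Consequently, for a type $\omega$ of size $d\ge2$, the ratio $F(d,b)/w(b\mid\omega)$ is the same for all $b\ge2$ in $\omega$. Outside stars, every non-leaf has such a neighbor, and we take this ratio as her mass. For a leaf $j$ with neighbor $i$, put $g_j=g_iT_{ij}/T_{ji}$. The stated identities follow. In particular, $\pi$ is proportional to $g$. ∎

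### B.3 Proof of the First Part of Theorem 2

Take $F$ and $g$ from Proposition 1, and write $g(S)=\sum_{i\in S}g_i$.

**Step 1: mass per agent.** For a network $H$ that contains a cycle, let $\rho(H)=g(H)/|H|$. We show that $\rho(H)\le4\Lambda\rho(H')$ for any two such networks.

In each of $H$ and $H'$, choose a link that lies on a cycle and order its endpoints. Arrange $N$ copies of $H$, followed by $N'=\lceil Ng(H)/g(H')\rceil$ copies of $H'$, in a ring. Delete the chosen link in each copy, and join its second endpoint to the first endpoint in the next copy. The resulting network is connected and all degrees are unchanged. Types are unchanged except at the four endpoints of the two links between the $H$-part and the $H'$-part.

Let $U$ be the $H$-part and let $N\to\infty$. Then $\pi(U)\to1/2$ and $\max_i\pi_i\to0$. Only boundedly many agents lie within distance $k$ of the two junctions, so $s(U)\to1/2$ as well. By (B.1) and Cauchy–Schwarz,
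$$\Lambda\ge n\|s\|^2\ge\frac{n\,s(U)^2}{|U|}\ge\frac{N'|H'|}{N|H|}\,s(U)^2\ \longrightarrow\ \frac{\rho(H)}{4\rho(H')}.$$

It follows that $\inf_H\rho(H)>0$. Rescale $F$ and $g$ so that this infimum is $1$. Then
$$|H|\le g(H)\le4\Lambda|H|\quad\text{for every network }H\text{ that contains a cycle}.\tag{B.3}$$

**Step 2: flow on a link.** For $a,b\ge2$, an *$(a,b)$-cap* consists of a triangle and a fourth agent, its head. The head is linked to one corner of the triangle and to $b-1$ outside agents of degree $a$, so she has degree $b$. The types of the four agents depend only on $(a,b)$, and hence so does their total mass $\Gamma(a,b)$.

Take $a$ caps and $b-1$ further agents, each linked to all $a$ heads. This network has $4a+b-1$ agents and contains a cycle. With $L=32\Lambda$, (B.3) gives
$$\frac{\Gamma(a,b)}{b-1}\le4\Lambda\Bigl(\frac4{b-1}+\frac1a\Bigr)\le L\Bigl(\frac1a+\frac1b\Bigr).\tag{B.4}$$
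The head's weights sum to one, so her mass is at least $(b-1)F(a,b)$. Therefore
$$F(a,b)\le L\Bigl(\frac1a+\frac1b\Bigr).\tag{B.5}$$

**Step 3: mass of a group.** Fix a network $G$ that is not a star. Call $S\subseteq V$ *admissible* if each leaf belongs to $S$ exactly when her neighbor does. We claim that every admissible $S\ne V$ satisfies
$$|S|\le g(S)+L\sum_{i\in S,\ j\notin S,\ i\sim j}c_{ij}.\tag{B.6}$$

Every link leaving $S$ joins two non-leaves. Take $N$ disjoint copies of the subgraph induced by $S$, where $N$ is a multiple of $d_j-1$ for every non-leaf $j$. For each link $ij$ with $i\in S$ and $j\notin S$, split the $N$ copies of $i$ into groups of size $d_j-1$. Attach each group to the head of a new $(d_i,d_j)$-cap.

Each copied agent has the same type and mass as in $G$. Since $G$ is connected, each component of the new graph contains a cap, and hence a cycle. The lower bound in (B.3), summed over components, gives
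$$N|S|\le Ng(S)+\sum_{i\in S,\ j\notin S,\ i\sim j}\frac N{d_j-1}\,\Gamma(d_i,d_j).$$
Now (B.4) proves (B.6).

**Step 4: from groups to belief vectors.** We may assume that $\tau=\tau(G)$ is finite. Let $f$ be a vector in which each leaf has the same value as her neighbor, and let $u=f-\sum_i\pi_if_i$.

The support of $g$ is closed under $T$. On it, $T$ is irreducible and reversible, and its eigenvalues there are eigenvalues of $T$. The variational characterization of the second eigenvalue and (B.5) give
$$\sum_ig_iu_i^2\le\tau\sum_{\text{links }ij}g_iT_{ij}(f_i-f_j)^2\le L\tau\,Q(f).\tag{B.7}$$
Links to leaves contribute nothing to the middle sum.

Let $u_+$ and $u_-$ be the positive and negative parts of $u$. For $r\ge0$, the sets $\{u_+^2>r\}$ and $\{u_-^2>r\}$ are admissible. They differ from $V$ because $u$ has mean zero under $\pi$. Apply (B.6) to both and integrate over $r$. On each link,
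$$|u_{+,i}^2-u_{+,j}^2|+|u_{-,i}^2-u_{-,j}^2|\le|u_i-u_j|\,(|u_i|+|u_j|),$$
so we obtain
$$\|u\|^2\le\sum_ig_iu_i^2+L\sum_i\frac1{d_i}\sum_{j\sim i}|u_i-u_j|\,(|u_i|+|u_j|).$$
Use $|u_j|\le|u_i|+|u_i-u_j|$ and Cauchy–Schwarz. The last term is at most
$$L\bigl(2\|u\|\sqrt{Q(f)}+Q(f)\bigr)\le\tfrac12\|u\|^2+(2L^2+L)\,Q(f).$$
Combining this with (B.7) and $L\ge32$ yields
$$\|u\|^2\le(2L\tau+5L^2)\,Q(f).\tag{B.8}$$

**Step 5: conclusion.** Let $f$ be arbitrary, and obtain $\tilde f$ by giving each leaf her neighbor's value. Then $Q(\tilde f)\le Q(f)$ and $\|f-\tilde f\|^2\le Q(f)$. By (B.8), some constant $\kappa$ satisfies
$$\|f-\kappa\|^2\le(4L\tau+10L^2+2)\,Q(f).$$
This also holds on a star, with $\kappa$ the value at the center. Lemma A.1 now gives
$$\|f-\kappa\|_m^2\le(16L\tau+41L^2)\,Q(f).$$
Take $f=\phi_\ell$, an eigenvector of $B$ with $\ell\ge2$. The left side is at least $1$, and $Q(\phi_\ell)=1-\lambda_\ell$. Since also $\lambda_\ell\ge-1/2$, we conclude that
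$$\tau_B(G)\le16L\tau+41L^2,\qquad L=32\Lambda.\qquad∎$$

### B.4 Proof of the Second Part of Theorem 2

Let $\beta_i=\min\{d_i,\Lambda\}$, $c'_{ij}=\beta_i/d_i+\beta_j/d_j$ and $m_i'=2\beta_i+\sum_{j\sim i}\beta_j/d_j$. Consider the rule
$$b_i(1)=\frac{2\beta_ix_i+\sum_{j\sim i}\beta_jx_j/d_j}{m_i'},\qquad b_i(t+1)=\frac{\beta_ib_i(t)+\sum_{j\sim i}c'_{ij}b_j(t)}{m_i'}.$$
For $t\ge1$ we have $\sum_im_i'b_i(t)=3\sum_j\beta_jx_j$. So beliefs converge to $\sum_j\beta_jx_j/\sum_j\beta_j$, whose error is at most $\Lambda/\sum_j\beta_j\le\Lambda/n$. The proof of Lemma A.1, with agent $i$'s terms multiplied by $\beta_i$, shows that all eigenvalues are at least $-1/2$.

Let $G$ consist of two linked hubs, each with $D-1$ leaves, where $D\ge\max\{2,\Lambda\}$. The vector equal to $1$ on one half and $-1$ on the other has $\|f\|_m^2=6D$ and $Q(f)=8/D$. Hence $\tau_B\ge3D^2/4$.

Under the new rule, leaves have mass at most $3$ and hubs have mass at most $3D$. Leaf links have $c'\ge1$, and the central link has $c'=2\Lambda/D$. Given $f$, let $\kappa$ be its value at one hub and $\Delta$ the difference between the hubs. Then
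$$\|f-\kappa\|_{m'}^2\le9D\Delta^2+6\sum_{\text{leaf links }ij}(f_i-f_j)^2\le\frac{6D^2}\Lambda\sum_{\text{links }ij}c'_{ij}(f_i-f_j)^2 .$$
So $\tau\le6D^2/\Lambda\le8\tau_B/\Lambda$. Let $D\to\infty$. ∎

## Appendix C. Proofs of Results in Sections 4 and 5

**Proof of Corollary 1.** We have $b_i(t)-\bar x=\sum_j(W_{ij}(t)-1/n)\,x_j$. The coefficients sum to zero, and by Theorem 1 their squares sum to at most $21/\sqrt t$. Hoeffding's inequality and a union bound give the claim at date $t$. Later beliefs are averages of date-$t$ beliefs. ∎

**Proof of Proposition 2.** *Part 1.* On a circle, all agents have the same type and weight their two neighbors equally. Row $i$ of $W(t)$ is thus the law of $i+Z_1+\dots+Z_t$ modulo $n$, for independent symmetric steps in $\{-1,0,1\}$. By Chebyshev's inequality, weight at least $3/4$ falls on at most $5\sqrt t$ agents. Cauchy–Schwarz gives $e_i(t)\ge9/(80\sqrt t)\ge1/(9\sqrt t)$.

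*Part 2.* We use the classical lollipop. Let $r=\lceil(2t)^{1/3}\rceil$. Take a clique of $r+1$ agents, and attach a path $v_1,v_2,\dots$ to one of its members, $v_0$. Put $h(v_\ell)=\ell+1/r$ for $\ell\ge0$, and $h=0$ on the rest of the clique.

Consider the average of $h$ over an agent's neighbors, minus her own value. It equals $1/r^2$ at clique members other than $v_0$, and it is at most zero elsewhere. So every updating matrix satisfies $T_{t'}h\le h+r^{-2}$, and hence $W(t)h\le h+tr^{-2}$.

Take a clique member $i\ne v_0$. By Markov's inequality, she puts weight at most $t/r^3\le1/2$ on $\{v_\ell:\ell\ge r\}$. Only $2r$ agents lie outside this set. Therefore $e_i(t)\ge1/(8r)\ge1/(19\,t^{1/3})$. ∎

**Proof of Proposition 3.** The identity $\sin(y+\psi)+\sin(y-\psi)=2\cos\psi\sin y$ shows by induction that $\hat b(t)=q_t(B)\,b(1)$, where $q_t$ is the polynomial defined by
$$q_t(\cos\psi)=\frac{\sin((2t-1)\psi/2)}{(2t-1)\sin(\psi/2)}.$$
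We have $q_t(1)=1$. With $\delta_0=2/(2t-1)^2$, we also have $q_t(1-\delta)^2\le\min\{1,\delta_0/\delta\}$ for $\delta\in(0,2]$. By Lemma A.3,
$$\sum_{\ell\ge2}q_t(\lambda_\ell)^2\phi_\ell(i)^2\le\int_{\delta_0}^\infty\frac{\delta_0}{\delta^2}\,\nu_i(\delta)\,d\delta\le10\sqrt{\delta_0}.$$
Lemma A.4 bounds the error by $1/n+30\sqrt2/(2t-1)\le1/n+43/t$. ∎

**Proof of Proposition 4.** *Part 1.* Let leaf $j$ put weight $p_j$ on the center. Her own signal has weight at least $(1-p_j)^{t_0}\ge1-t_0p_j$ at date $t_0$. An error of at most $1/4$ thus requires $p_j\ge1/(2t_0)$.

The stationary distribution is then unique, and the center's share satisfies $\pi_0\ge(1-\pi_0)/(2t_0)$. Hence $\pi_0\ge1/(3t_0)$. As in (B.1), the long-run error is at least $\pi_0^2$.

*Part 2.* Use the masses of Appendix A, and let $h_j=(B_\eta^t)_{ij}/m_j=\sum_\ell\lambda_\ell^t\phi_\ell(i)\phi_\ell(j)$. Lemma A.3 and Cauchy–Schwarz give
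$$0\le h_j\le\bar h=\frac1n+\frac7{\sqrt{\eta t}}.$$
Also $\sum_jh_j\le1$, because $m_j\ge1$. One further step gives $(B_\eta^{t+1})_{ij}=y_j+\eta z_j$, where
$$y_j=h_j+\frac\eta{d_j}\sum_{v\sim j}h_v,\qquad z_j=\sum_{v\sim j}\frac{h_v}{d_v}.$$
Here $y_j\le2\bar h$, $\sum_jy_j\le1$ and $\sum_jz_j=\sum_vh_v\le1$. So
$$e_i(t+1)\le2\sum_jy_j^2+2\eta^2\sum_jz_j^2\le4\bar h+2\eta^2.\qquad∎$$

**Proof of Proposition 5.** Let an arc point from an observer to the agent she observes. Take agents $u_0,\dots,u_N$ with $N\ge3$. From each $u_r$ draw three directed paths, each through two new agents. One ends at $u_{\min\{r+1,N\}}$ and two end at $u_{\max\{r-1,0\}}$. This network is strongly connected, its in-degrees and out-degrees are at most four, and the same finite set of types occurs for every $N$.

If one of these types has settled self-weight one, its belief depends on boundedly many signals and the rule is unwise. Otherwise all arcs have weight at least some $\epsilon>0$, because $u_r$ must give equal weights to the three agents she observes.

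The three paths leaving $u_r$ then carry the same stationary flow $J_r$. Balance between levels gives $J_r=2J_{r+1}$. Each of the seven agents at level $r$ has stationary probability at most $J_r/\epsilon$, so $1\le14J_0/\epsilon$. Thus $\pi_{u_0}\ge\epsilon/14$ for all $N$. The argument leading to (B.2) shows that the rule is unwise. ∎
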